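# Regulating Signals for Electricity Demand Response: Can Truth Telling Be Bought Without Knowing Demand?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transmission system operator (TSO) that advises consumers about renewable generation may profit from garbling its forecast. We show that a regulator can remove almost all of the resulting loss without knowing demand, costs or forecasts, and without seeing a message. The regulator needs only consumption, realized prices, bounds on both, and the consumption observed before signalling began. We assume i.i.d. days, myopic consumers with strictly concave utilities, a continuous monotone tariff, and a risk-neutral TSO that knows the market.

When the TSO can commit and each consumer chooses one quantity a day, we give a contract under which total welfare is within a constant of that of the best forecast and the best public signal. The constant is the value of three days of maximal consumption at the price cap, whatever the horizon. Under marginal cost pricing, the benchmark is truth telling. For strongly concave utilities and Lipschitz tariffs, the loss is also bounded against the best private signals. The contract uses rare, large payments, and we prove that large stakes are unavoidable. A second contract gives vanishing loss per day without commitment, for calibrated learning consumers with strongly concave utilities over load profiles.

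**Keywords:** Bayesian persuasion, demand response, incentive regulation, revealed preference

## 1. Introduction

System operators know more than consumers about tomorrow's wind and sun. Programs such as EcoWatt in France pass some of this knowledge on through alerts, so that consumption can follow generation while the tariff stays fixed. The operator decides what the alerts say, and its income depends on how consumers react.

Aïd, Kowli and Kulkarni [2] studied this conflict in a linear-quadratic model. Their TSO reveals its information under marginal cost pricing, and reveals nothing once the tariff is steep enough. They leave the role of a regulator to later work.

Such a regulator has little to go on. Alerts are not contractual, the TSO's forecast is private, and the value of an alert depends on demand curves that the regulator does not know. Scoring a published forecast does not settle the matter. A score does not tell how much a better forecast is worth, nor whether disclosure is desirable under a mispriced tariff. We ask what can be achieved from meter readings and prices alone.

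### 1.1 Main contributions

We leave the tariff unchanged and design the TSO's remuneration. The idea is to make the TSO *prove the value of its messages by persuasion*. Occasionally the regulator draws a consumer and a consumption level. If that consumer later chooses this level, the price he faces is an unbiased estimate of his marginal utility there, whatever signal the TSO has committed to. The TSO is paid according to this estimate.

Over $T$ days, the total welfare loss under this contract is bounded independently of $T$. This holds against the best public signal (Theorem 3.1). With strongly concave utilities and a Lipschitz tariff, it holds against the best private signals (Theorem 3.4). The bounds include the TSO's choice among costly forecasts. They apply to every optimal strategy of the TSO, so no favourable tie-breaking is needed.

If a single reading may move the payment by at most an amount of order $K\le T$, the best worst-case loss against public signals has exact order $T/K$ (Theorem 3.6). The lower bound uses a forecast whose cost the regulator does not know. It implies that payments made of bounded daily terms, tariff revenue included, have linear worst-case loss.

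Finally, we drop commitment and Bayesian updating, and let consumers shift load between hours. For calibrated consumers with strongly concave utilities, a deterministic contract attains the best welfare per day in the limit (Theorem 3.7). We prove no rate in this case.

### 1.2 Related works

In Bayesian persuasion [13] and its extension to games [5], the sender's objective is given. Conditions for full disclosure beyond the quadratic case are found in [15] for one receiver and in [21] for concave games. In demand response, Munif et al. [18] use the tariff to improve the reports that consumers send to an aggregator. Our problem is to construct the sender's objective without knowing the receivers' preferences.

The closest work is in monopoly regulation. Loeb and Magat [17] pay a firm the consumer surplus, which requires knowing demand. Finsinger and Vogelsang [10] replace this surplus by a revealed-preference bound computed from successive prices and quantities. We follow their principle. Their firm, however, sets prices and so traces out the demand curve. Our TSO controls only beliefs, which the regulator never sees, and each message shifts the equilibrium of all consumers. In contracts for information acquisition [8, 9, 20], the principal knows the payoffs of the decision that the information serves. Here those payoffs are the unknown.

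Several tools are borrowed. Random targets recall Becker, DeGroot and Marschak [3], and rare checks with large stakes recall Becker [4]. The second contract uses revealed preference [1], in forms based on obedience [7] and regret [19]. Its proof uses truth-or-noise signals [16]. That calibration can replace commitment is known for Stackelberg games [11].

## 2. Model

### 2.1 Market and signals

There are $T$ days and $n$ consumers. Renewable generation $q$ lies in a compact metric space $Q$ and has prior $\mu_0$. Consumer $i$ chooses $y_i\in[0,Y_i]$ before $q$ is known. His utility $u_i$ is continuously differentiable and strictly concave. Put $u(y)=\sum_i u_i(y_i)$ and $Y=\sum_iY_i$.

The tariff determines the marginal price $p_i(y,q)\in[0,L]$ faced by consumer $i$. This is the unit price for a price taker, and the derivative of the bill for a strategic consumer. We assume that $p$ is continuous and monotone:
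$$(p(y,q)-p(y',q))\cdot(y-y')\ge0 .$$
The TSO bears a continuous cost $f(y,q)$ with $|f(y,q)-f(y',q)|\le LY$. For a belief $\mu$ on $Q$, we write $p(y,\mu)$ and $f(y,\mu)$ for expectations, and set
$$G_i(y,\mu):=u_i'(y_i)-p_i(y,\mu).$$

We use the following existence theorem [14, Chapters I and III].

**(VI)** *Let $\mathcal X$ be a nonempty, closed, bounded, convex subset of a Hilbert space, and let $F$ be a continuous map from $\mathcal X$ into that space. If $-F$ is monotone or the space has finite dimension, some $x\in\mathcal X$ satisfies $\langle F(x),x'-x\rangle\le0$ for all $x'\in\mathcal X$.*

Taking $F=G(\cdot,\mu)$ gives the consumers' equilibrium $y(\mu)$ under a common belief $\mu$. It is unique by strict monotonicity, and hence continuous in $\mu$ by compactness. The *baseline* $\bar y:=y(\mu_0)$ is the consumption without signals.

A *forecast* is a distribution $\tau$ of beliefs with mean $\mu_0$. Before day 1, the TSO adopts a forecast from a given menu, at cost $c(\tau)\ge0$ per day. Consumers know this choice. Each day, independently of the past, $\mu_t$ is drawn from $\tau$ and $q_t$ from $\mu_t$. The TSO sees $\mu_t$ before signalling, and $q_t$ becomes public at the end of the day.

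By the revelation principle [5], messages can be taken to be private recommendations. A *signalling policy* for $\tau$ is then a law $\nu$ of $(\mu,y)$, with first marginal $\tau$, such that for each $i$, almost surely,
$$\mathbb E[G_i(y,\mu)\mid y_i]\,(v-y_i)\le0\qquad\text{for all }v\in[0,Y_i].\tag{1}$$
Equivalently, $\mathbb E[G_i(y,\mu)(\varphi(y_i)-y_i)]\le0$ for every measurable, or every continuous, self-map $\varphi$ of $[0,Y_i]$. The policies for $\tau$ therefore form a convex, weakly compact set.

A policy is *public* if $y=y(\mu')$ for a random belief $\mu'$ with $\mathbb E[\mu\mid\mu']=\mu'$. *Truth telling* is the case $\mu'=\mu$. The daily welfare of a policy is
$$w(\nu):=\mathbb E_\nu[u(y)-f(y,\mu)]-c(\tau).$$
Let $w_{\rm pub}$ be its supremum over forecasts and public policies, and $w_{\rm all}$ its supremum over forecasts and all policies.

**Remark 2.1 (Scope).** The model of [2] has quadratic utilities and $p_i=k+b(\sum_jy_j-q)+by_i$. For $b\ge0$ it is covered once consumption is confined to bounded intervals on which prices are nonnegative. So is nodal pricing on a network with a convex dispatch cost, provided that nodal prices are continuous and lie in $[0,L]$. As in [2], consumers have no private demand shocks. □

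### 2.2 Regulation

The regulator knows $L$, the $Y_i$ and $\bar y$. The last can be read from meters before the program starts. Each day it sees the *records* $(y_{it},p_{it})$, where $p_{it}=p_i(y_t,q_t)$.

A *contract* is an integrable payment $S$ to the TSO, which depends on the records and on public random draws. It replaces tariff revenue, which goes to the regulator. Payments are treated as welfare-neutral transfers.

A *strategy* of the TSO consists of a forecast and a rule that selects each day's policy. The rule may depend on the public history of consumption, generation and draws. Until Section 3.4 the TSO commits to its strategy, as in [2]. Consumers maximize the current day's payoff, so (1) holds conditionally on the history.

The TSO's payoff and total welfare are
$$\Pi=\mathbb E\Big[S-\sum_tf(y_t,q_t)\Big]-Tc(\tau),\qquad W=\mathbb E\sum_t\big[u(y_t)-f(y_t,q_t)\big]-Tc(\tau).$$
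A strategy is *$\varepsilon$-optimal* if its payoff is within $\varepsilon$ of the supremum of $\Pi$.

## 3. Results

### 3.1 Can truth telling be bought?

Define
$$\chi_i(y,z)=\begin{cases}1&\text{if }\bar y_i<z<y_i,\\-1&\text{if }y_i<z<\bar y_i,\\0&\text{otherwise.}\end{cases}$$
Then
$$\sum_i\int_0^{Y_i}\chi_i(y,z)\,u_i'(z)\,dz=u(y)-u(\bar y).\tag{2}$$

The **audit contract** with parameter $K\ge1$ works as follows.

1. After each day $t$, independently with probability $1/K$, the regulator opens an audit. It draws a consumer $i$ with probability $Y_i/Y$ and a level $z$ uniformly from $[0,Y_i]$, and announces both. The *sign* of the audit is $\chi=\chi_i(y_t,z)$.
2. The audit is *settled* on the first day $s>t$ with $y_{is}=z$, and its price is $\hat p=p_{is}$. If there is no such day, then $\hat p=L$ when $\chi=-1$, and $\hat p=0$ otherwise.
3. The payment $S$ is the sum of $KY\chi\hat p$ over all audits.

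**Theorem 3.1.** *Under the audit contract, every $\varepsilon$-optimal strategy satisfies*
$$W\ge Tw_{\rm pub}-LY\Big(1+\frac{2T}K\Big)-\varepsilon .$$
*In particular, for $K=T$ the total loss is at most $3LY+\varepsilon$. This holds whether the TSO may use all policies or only public ones.*

**Corollary 3.2.** *Suppose that $p=\nabla_yf$. Then truth telling maximizes welfare for every forecast, and $w_{\rm pub}=w_{\rm all}$. If moreover each $u_i$ is $\sigma$-strongly concave and $K=T$, every $\varepsilon$-optimal strategy satisfies*
$$\sum_{t=1}^T\mathbb E\,|y_t-y(\mu_t)|^2\le\frac{6LY+2\varepsilon}{\sigma}.$$

Thus the expected number of days on which consumption differs from its truthful level by a given amount is bounded, however long the program runs.

We first reduce the theorem to a question about a single day. Fix a policy $\nu$ and let $\alpha_i(z)=\nu(\chi_i(y,z)\ne0)$. A *family of probes* for $\nu$ is a family of policies $\nu_{i,z}$ for the same forecast, measurable in $z$. Put
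$$h_i(z)=\nu_{i,z}(y_i=z),\qquad\Gamma=\frac1Y\sum_i\int_0^{Y_i}\frac{\alpha_i(z)}{h_i(z)}\,dz,$$
with $0/0=0$. The number $\Gamma$ is small when levels that $\nu$ often crosses can often be hit exactly.

**Proposition 3.3.** *If $\nu$ and its probes are available to the TSO, every $\varepsilon$-optimal strategy satisfies*
$$W\ge Tw(\nu)-\Gamma LY(1+2T/K)-\varepsilon .$$

*Proof.* (i) *No strategy is overpaid.* Consider an audit with $\chi\neq0$ opened after day $t$. Its level $z$ lies strictly between $\bar y_i$ and $y_{it}$. The larger of these two points is positive, so $u_i'\ge0$ there by (1). The smaller is below $Y_i$, so $u_i'\le L$ there. Hence $0\le u_i'(z)\le L$.

Let $\mathcal H_s$ be the public history before day $s$. For $s>t$, it determines $i$, $z$, $\chi$ and whether the audit is still open. Since $z$ is interior, (1) gives
$$\mathbb E\big[(p_{is}-u_i'(z))\mathbf 1\{y_{is}=z\}\mid\mathcal H_s\big]=0 .$$
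We may therefore replace $\hat p$ by $u_i'(z)$ in settled audits without changing expected payments. In an unsettled audit, $\chi u_i'(z)-\chi\hat p$ lies in $[0,L]$.

Let $X_t$ be the payment from the audit opened after day $t$, or zero if there is none. Let $U_t$ be the event that this audit exists, has nonzero sign and is never settled. Averaging over the draw and using (2),
$$0\le\mathbb E[u(y_t)-u(\bar y)-X_t\mid\mathcal H_t]\le KLY\,\mathbb P(U_t\mid\mathcal H_t).\tag{3}$$
So every strategy satisfies
$$\Pi\le W-Tu(\bar y).\tag{4}$$

(ii) *One strategy is paid almost in full.* The TSO adopts the forecast of $\nu$ and starts with *regular* days, on which it plays $\nu$. When a regular day is followed by an audit $(i,z)$ of nonzero sign, it plays $\nu_{i,z}$ until that audit is settled, and then resumes regular days. It ignores audits opened after these *probing* days.

The expected number of probing days caused by a given regular day is at most
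$$\frac1{KY}\sum_i\int\frac{\alpha_i(z)}{h_i(z)}\,dz=\frac\Gamma K .$$
So there are at most $\Gamma T/K$ probing days in expectation. Also,
$$\sum_t\mathbb P(t\text{ is regular},\,U_t)\le\frac1{KY}\sum_i\int\alpha_i(z)\sum_{t=1}^T(1-h_i(z))^{T-t}\,dz\le\frac\Gamma K .$$
By (3), the total expected underpayment for regular days is at most $\Gamma LY$.

A negative sign requires $z<\bar y_i$. Hence, on a probing day,
$$\mathbb E[X_t\mid\mathcal H_t]\ge-L\sum_i\bar y_i .$$
On the other hand, (2) gives $\mathbb E_\nu[u(y)-u(\bar y)]\le L\sum_i(Y_i-\bar y_i)$. The expected cost of a probing day exceeds $\mathbb E_\nu f$ by at most $LY$. So each probing day contributes at least $w(\nu)-u(\bar y)-2LY$ to $\Pi$.

Altogether, this strategy earns at least
$$Tw(\nu)-Tu(\bar y)-\Gamma LY-2LY\,\Gamma T/K .$$
An $\varepsilon$-optimal strategy earns at least this amount minus $\varepsilon$. Applying (4) to that strategy finishes the proof. □

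*Proof of Theorem 3.1.* Let $\nu$ be public, with message $\mu'$. We construct public probes with $h_i(z)\ge\alpha_i(z)$, so that $\Gamma\le1$. If $\alpha_i(z)=0$, take $\nu_{i,z}=\nu$.

Otherwise let $A=\{\chi_i(y(\mu'),z)\ne0\}$. On $A$, continuity gives a smallest $s=s(\mu')\in(0,1)$ such that
$$y_i\big(s\mu'+(1-s)\mu_0\big)=z .$$
This number is Borel in $(\mu',z)$. For fixed $z$ it is bounded away from zero, by uniform continuity and because $z\ne\bar y_i$. Put
$$r(\mu')=\mathbf 1_A\,\frac{1-s}{s},\qquad\lambda=\frac1{1+\mathbb Er}.$$

With probability $\lambda$, the TSO sends $\mu'$ as before. With probability $1-\lambda$, it ignores its forecast and sends a false message. This message is drawn with density $r/\mathbb Er$ relative to the law of $\mu'$.

By Bayes' rule, the belief after message $\mu'$ is $(\mu'+r\mu_0)/(1+r)$. On $A$ this equals $s\mu'+(1-s)\mu_0$, so consumer $i$ chooses $z$. All false messages lie in $A$. Therefore
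$$h_i(z)\ge\lambda\alpha_i(z)+1-\lambda\ge\alpha_i(z).$$
Apply Proposition 3.3 and take the supremum over $\nu$. □

*Proof of Corollary 3.2.* Monotonicity of $p$ makes $f$ convex in $y$. The inequality defining $y(\mu)$ then says that $y(\mu)$ maximizes $u-f(\cdot,\mu)$, which proves the first claim. Strong concavity gives
$$W\le Tw_{\rm pub}-\frac\sigma2\sum_t\mathbb E|y_t-y(\mu_t)|^2.\tag{5}$$
Combine this with Theorem 3.1. □

**Remark 3.1 (Overpricing).** Consider the single consumer of [2], with effort cost $c$, marginal cost slope $\beta$, tariff slope $b>0$ and interior responses. Consumption is a constant plus $\lambda_b\hat q$, where $\lambda_b=b/(c+2b)$ and $\hat q$ is the posterior mean. Welfare is a constant plus
$$\lambda_b\big(\beta-\tfrac12(\beta+c)\lambda_b\big)\operatorname{Var}\hat q .$$
If $c\le3\beta$, truth telling is thus socially optimal for every $b$. Above the threshold found in [2], a TSO paid by tariff revenue is silent, and the loss grows linearly in $T$. The audit contract bounds the loss without correcting the tariff. □

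### 3.2 Private messages

When the tariff differs from marginal cost, we must allow for the best policy telling different consumers different things. The preceding construction no longer applies, because there is no common belief to move. Changing the message of one consumer changes what all the others want to do. The loss nevertheless stays bounded.

**Theorem 3.4.** *Suppose that each $u_i$ is $\sigma$-strongly concave, that each $p(\cdot,q)$ is $\Lambda$-Lipschitz in the Euclidean norm, and that the TSO may use all policies. Put $\kappa=1+\Lambda/\sigma$. Under the same audit contract, every $\varepsilon$-optimal strategy satisfies*
$$W\ge Tw_{\rm all}-48\kappa^2LY\Big(1+\frac{2T}K\Big)-\varepsilon .$$

The regulator need not know $\sigma$ or $\Lambda$. The main step turns probability spread over an interval into an atom at a prescribed level.

**Proposition 3.5.** *Under these assumptions, let $\nu$ be a policy, $\bar y_i<z<Y_i$ and $d>0$. Let $H=\{z+d\le y_i\le z+2d\}$. Under some policy for the same forecast, $y_i=z$ with probability at least $\nu(H)/(4\kappa^2)$. The mirror statement holds for $0<z<\bar y_i$.*

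*Proof.* We impose an artificial cap on consumer $i$, show that it often binds, and then remove it by pooling. We treat $z>\bar y_i$, the other case being symmetric. Norms are taken in $L^2(\nu)$.

(i) *The cap.* Let $\mathcal X$ be the set of random vectors $x=(x_1(y_1),\dots,x_n(y_n))$ with $x_j\in[0,Y_j]$, and with $x_i\le z$ on $H$. Apply (VI) to the map $x\mapsto G(x,\mu)$ on $\mathcal X$, and let $x$ be the solution. Put
$$g_j=\mathbb E[G_j(x,\mu)\mid y_j],\qquad H_0=H\cap\{x_i=z\}.$$
Varying one coordinate at a time gives, almost surely,
$$g_j\,(v-x_j)\le0\quad\text{for all }v\in[0,Y_j],\tag{6}$$
except for $j=i$ on $H_0$, where $g_i\ge0$. On $H\setminus H_0$ the cap is slack, so (6) extends there from $v\le z$ to all $v$.

(ii) *The cap often binds.* Write $e=y-x=e'+e''$. Here $e''$ has $i$-th coordinate $e_i\mathbf 1_{H_0}$, and its other coordinates are zero.

Each $e'_j$ is a function of $y_j$. So (1) gives $\mathbb E[G(y,\mu)\cdot e']\ge0$, while (6) gives $\mathbb E[G(x,\mu)\cdot e']\le0$. Subtracting,
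$$\begin{aligned}0&\le\mathbb E[(\nabla u(y)-\nabla u(x))\cdot e']-\mathbb E[(p(y,\mu)-p(x,\mu))\cdot(e-e'')]\\&\le-\sigma\|e'\|^2+\Lambda\|e\|\,\|e''\| .\end{aligned}$$
The second line uses strong concavity, monotonicity and the Lipschitz bound. It follows that
$$\|e\|^2=\|e'\|^2+\|e''\|^2\le\kappa\|e\|\,\|e''\| .$$
Now $e_i\ge d$ on $H$, and $e_i\le2d$ on $H_0$. Hence
$$d^2\nu(H)\le\|e\|^2\le\kappa^2\|e''\|^2\le4\kappa^2d^2\nu(H_0).$$

(iii) *Removing the cap.* Fix consumer $i$ at $z$, and let the others be in equilibrium under the prior. By (VI) such a profile $\tilde y$ exists. Strict monotonicity gives
$$G(\tilde y,\mu_0)\cdot(\tilde y-\bar y)<G(\bar y,\mu_0)\cdot(\tilde y-\bar y)\le0 .$$
On the left, the terms with $j\ne i$ are nonnegative. So $G_i(\tilde y,\mu_0)<0$, and we can choose $\lambda\in(0,1]$ such that
$$\lambda\,\mathbb E[g_i\mathbf 1_{H_0}]+(1-\lambda)\,G_i(\tilde y,\mu_0)=0.\tag{7}$$

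Toss an independent coin, and recommend $x$ with probability $\lambda$ and $\tilde y$ otherwise. Each consumer $j\ne i$ is obedient in both branches. For consumer $i$, consider the expectation in the equivalent form of (1), for a deviation $\varphi$. The first branch outside $H_0$ contributes a nonpositive amount, by (6). The remainder is $\varphi(z)-z$ times the left side of (7), which is zero.

This is therefore a policy. It recommends $z$ with probability at least $\lambda\nu(H_0)+1-\lambda\ge\nu(H_0)$. □

*Proof of Theorem 3.4.* Fix a policy $\nu$. Let $\nu_{i,z}$ maximize the probability of $\{y_i=z\}$ among policies for the same forecast. This probability is upper semicontinuous jointly in $z$ and the policy, and the policies form a compact metrizable set. Such a problem has a maximizer that is Borel in the parameter [6, Proposition 7.33]. It remains to show that $\Gamma\le48\kappa^2$.

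For $k\ge0$, let
$$z_k=\min\{z\ge\bar y_i:\ \nu(y_i>z)\le2^{-k}\}.$$
Every $z>\bar y_i$ with $\alpha_i(z)>0$ lies in some interval $[z_k,z_{k+1})$. For such $z$ we have $\alpha_i(z)\le2^{-k}$ and $\nu(y_i\ge z_{k+1})\ge2^{-k-1}$. Thus
$$\nu(z_{k+1}\le y_i\le z_{k+2})\ge2^{-k-2}\ge\alpha_i(z)/4 .$$
The interval $[z_{k+1},z_{k+2}]$ is covered by at most
$$N(z)=1+\log_2\frac{z_{k+2}-z}{z_{k+1}-z}$$
intervals of the form $[z+d,z+2d]$. Applying Proposition 3.5 to the most probable one gives
$$\alpha_i(z)/h_i(z)\le16\kappa^2N(z).$$

Put $a=z_{k+1}-z_k$ and $b=z_{k+2}-z_{k+1}$. Since binary entropy is at most one,
$$\int_{z_k}^{z_{k+1}}N(z)\,dz=a+a\log_2\frac{a+b}a+b\log_2\frac{a+b}b\le2a+b .$$
The sum over $k$ is at most $3(Y_i-\bar y_i)$. In the same way, the levels below $\bar y_i$ contribute at most $3\bar y_i$. Hence $\Gamma\le48\kappa^2$. Apply Proposition 3.3 and take the supremum over $\nu$. □

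### 3.3 How large must the stakes be?

With $K=T$ there is one audit on average, and the amount at risk in it is of order $T$. We now show that bounded loss requires stakes of this size.

A contract has *stake at most $B$* if, for almost every outcome of the regulator's draws, changing one record changes $S$ by at most $B$. The audit contract has stake at most $3KLY$. Indeed, the audited levels are almost surely distinct. So a change of one record affects the audit of that day and the settlement of at most two others, each by at most $KLY$.

**Theorem 3.6.** *There are two single-consumer markets with $L=2$ and $Y=1$ that have the following property. For every $T$, every $K\ge1$ and every contract with stake at most $KLY$, one of the two markets admits, for every $\varepsilon>0$, an $\varepsilon$-optimal strategy with*
$$Tw_{\rm pub}-W\ge2^{-22}\,T/K .$$
*The markets share their prior, baseline, quadratic cost and marginal cost tariff. They differ only in the consumer's utility and the cost of the forecast.*

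*Proof.* Let $q$ be uniform on $\{0,1\}$, and let
$$f(y,q)=(y-q)+\tfrac12(y-q)^2,\qquad p(y,q)=1+y-q .$$
Put $\delta=2^{-12}$ and $\psi(y)=\frac12\max\{0,\frac1{16}-|y-\frac58|\}$. The function $\psi$ vanishes outside $J=(\frac9{16},\frac{11}{16})$ and has integral $8\delta$.

In market $\theta\in\{0,1\}$, marginal utility is $u_\theta'(y)=\frac32-y+\theta\psi(y)$. The TSO can stay uninformed for free, or buy a perfect forecast at cost $\frac1{16}+(1+2\theta)\delta$ per day.

Up to a function of $q$, the daily surplus is
$$-\Big(y-\frac14-\frac q2\Big)^2+\theta\int_0^y\psi .$$
It is $\frac32$-strongly concave in $y$, with its maximum at $\frac14+\frac q2$. The baseline is $\frac12$ in both markets, and the forecast is worth $\frac1{16}+4\theta\delta$ per day. Consequently:

- buying in market 0 loses at least $\delta T$;
- not buying in market 1 loses $\delta T$;
- after buying in market 1, each day with $y_t\in J$ loses at least $\frac34\cdot16^{-2}=12\delta$.

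Suppose the claim fails for some contract. Then, for small $\varepsilon$, all $\varepsilon$-optimal strategies in both markets lose less than $4\delta^2T/K$, which is below $\delta T$. An uninformed TSO always induces $y=\frac12$, so it earns the same payoff $\Pi^0$ in both markets. In market 0, nearly optimal strategies do not buy. So $\Pi^0$ is the maximal payoff there.

Take an $\varepsilon$-optimal strategy in market 1. It buys the forecast and earns at least $\Pi^0-\varepsilon$. Its expected number $N$ of days in $J$ satisfies $12\delta N\le4\delta^2T/K$, that is, $N\le\delta T/(3K)$.

The map $y\mapsto\hat y=y-\psi(y)/2$ is an increasing bijection of $[0,1]$, equal to the identity outside $J$. The functions $G$ of the two markets satisfy $G^0(\hat y,\mu)=G^1(y,\mu)$. So this map carries policies of market 1 to policies of market 0.

The TSO of market 0 can therefore imitate the strategy, recovering past values of $y$ from $\hat y$. The records and the cost $f$ differ only on days in $J$, and the forecast is cheaper by $2\delta$ per day. The imitation earns at least
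$$\Pi^0-\varepsilon+2\delta T-(2K+2)N\ge\Pi^0-\varepsilon+\tfrac23\delta T .$$
For small $\varepsilon$ this exceeds $\Pi^0$, a contradiction. □

Together with Theorem 3.1, this determines the order $T/K$ of the best worst-case loss for $1\le K\le T$.

### 3.4 No commitment and load shifting

The audit contract needs exact readings, and it needs consumers to trust a committed policy on the few days that settle an audit. Our last contract uses only long-run frequencies.

Consumer $i$ now chooses a load profile in a compact convex set $\mathcal Y_i\subset\mathbb R^D$, known to the regulator. His utility is continuously differentiable and $\sigma$-strongly concave. The tariff is continuous and monotone, with $p_i\in[0,L]^D$, and $f$ is continuous. Policies, $\bar y$ and $w_{\rm all}$ are defined as before, with inner products in (1).

Each day the TSO sends each consumer any private message $m_{it}\in\mathcal Y_i$. From this message and his past observations, the consumer predicts a price $\pi_{it}\in[0,L]^D$. He then consumes the maximizer $y_{it}$ of $u_i(x)-\pi_{it}\cdot x$.

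The prediction rules are fixed in advance and may depend on $T$. We assume that they are *calibrated*. This means that there are $C,a>0$ such that, for all $i$ and $T$ and every strategy of the TSO,
$$\mathbb E\sup_\xi\sum_{t=1}^T\xi(m_{it},y_{it})\cdot(\pi_{it}-p_{it})\le CT^{1-a}.\tag{8}$$
The supremum is over 1-Lipschitz maps $\xi:\mathcal Y_i^2\to\mathbb R^D$ with $|\xi|\le1$. Such rules exist and need no knowledge of the TSO's strategy (Appendix A.2).

Let $\mathcal V_i$ be the set of concave, $L\sqrt D$-Lipschitz functions $v$ on $\mathcal Y_i$ with $v(\bar y_i)=0$. For $M\ge1$ and a law $\rho$ of records $(x,p)$, define
$$R_M(v,\rho)=\sup_\varphi\int\big[v(\varphi(x))-v(x)-p\cdot(\varphi(x)-x)\big]\,d\rho ,$$
where $\varphi$ ranges over the $M$-Lipschitz self-maps of $\mathcal Y_i$. This nonnegative number is the regret that the consumer would have if his utility were $v$. Put
$$\Phi_{i,M}(\rho)=\inf_{v\in\mathcal V_i}\Big\{\int v\,d\rho+M\,R_M(v,\rho)\Big\}.$$

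The **revealed-surplus contract** pays
$$S=T\sum_i\Phi_{i,M_T}(\rho_{iT}),\qquad M_T=1+\log T,$$
where $\rho_{iT}$ is the empirical law of the records of consumer $i$. Roughly, the TSO receives the smallest gain in utility that explains what consumers did.

**Theorem 3.7.** *In this setting, fix a market and use the revealed-surplus contract. For every sequence of $o(T)$-optimal strategies,*
$$\liminf_{T\to\infty}W/T\ge w_{\rm all}.$$
*If $p=\nabla_yf$, then also $\frac1T\sum_t\mathbb E|y_t-y(\mu_t)|^2\to0$.*

The proof is in Appendix A.1.

## Appendix A. Proofs

### A.1 Proof of Theorem 3.7

(i) *No strategy is overpaid by more than $o(T)$.* Define
$$v_i(x)=\min_{\pi\in[0,L]^D}\ \max_{x'\in\mathcal Y_i}\big[u_i(x')+\pi\cdot(x-x')\big]-u_i(\bar y_i).$$
This function is concave and $L\sqrt D$-Lipschitz. Suppose that $x$ is the consumer's optimal choice at some price $\pi\in[0,L]^D$. Then $v_i(x)=u_i(x)-u_i(\bar y_i)$, and $\pi$ is a supergradient of $v_i$ at $x$. Taking $x=\bar y_i$ shows that $v_i\in\mathcal V_i$. Taking $x=y_{it}$ gives
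$$T\,R_M(v_i,\rho_{iT})\le\sup_\varphi\sum_t(\pi_{it}-p_{it})\cdot(\varphi(y_{it})-y_{it}).$$
By (8), the right side has expectation $O(MT^{1-a})$. Using $v_i$ in the infimum that defines $\Phi_{i,M_T}$, we obtain, uniformly over strategies,
$$\Pi\le W-Tu(\bar y)+O(M_T^2T^{1-a}).\tag{9}$$

(ii) *A path from silence to any policy.* Fix a policy $\nu$. Let $\mathcal X\subset L^2(\nu)$ consist of the vectors $(x_j(y_j))_j$ with $x_j\in\mathcal Y_j$. For $s\in[0,1]$, put $\mu^s=s\mu+(1-s)\mu_0$. Let $x^s$ be the unique solution of (VI) for the map $x\mapsto G(x,\mu^s)$ on $\mathcal X$.

Then $x^0=\bar y$ and $x^1=y$. The variational inequalities at $r$ and $s$ give
$$\sigma\|x^r-x^s\|^2\le\mathbb E\big[(G(x^r,\mu^r)-G(x^r,\mu^s))\cdot(x^r-x^s)\big]\le L\sqrt{nD}\,|r-s|\,\|x^r-x^s\| .$$
So $s\mapsto x^s$ is Lipschitz, and hence differentiable almost everywhere in $L^2$.

Let $\nu^s$ be the law of the pair that equals $(\mu,x^s)$ with probability $s$, and $(\tilde\mu,x^s)$ otherwise. Here $\tilde\mu$ is an independent draw of the forecast. Since $G$ is affine in the belief, $\nu^s$ is a policy. For $\gamma\in(0,1)$, so is
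$$\nu'=(1-\gamma)\nu+\gamma\int_0^1\nu^s\,ds .$$

(iii) *The records of $\nu'$ reveal its value.* Let $\rho_i$ be the law of consumer $i$'s record under $\nu'$. We claim that
$$\lim_{M\to\infty}\Phi_{i,M}(\rho_i)=\mathbb E_{\nu'}[u_i(y_i)-u_i(\bar y_i)].\tag{10}$$
The limit exists because $\Phi_{i,M}$ is nondecreasing in $M$.

Let $\bar p(x)$ be the conditional mean of the price given consumption $x$. By (1), almost every $x$ is optimal at the price $\bar p(x)$. Thus $\bar p(x)$ is a supergradient of $v_i$ at $x$, and $R_M(v_i,\rho_i)=0$. Hence $\Phi_{i,M}(\rho_i)\le\int v_i\,d\rho_i$, which is the right side of (10).

Conversely, choose $v^M$ within $1/M$ of the infimum. The class $\mathcal V_i$ is uniformly bounded, so $R_M(v^M,\rho_i)=O(1/M)$. By Arzelà–Ascoli, a subsequence converges uniformly to some $v\in\mathcal V_i$. The limit in (10) is at least $\int v\,d\rho_i$, and $v$ has nonpositive regret against every Lipschitz $\varphi$.

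Take $\varphi(x)=x+\zeta(x)(x'-x)$, with $x'$ in a countable dense subset of $\mathcal Y_i$. Let the Lipschitz function $\zeta$, with values in $[0,1]$, approximate the indicator of any Borel set. This shows that $\bar p(x)$ is also a supergradient of $v$ at almost every $x$.

Since $\gamma>0$, for almost every $s$ the vector $\bar p(x_i^s)$ is almost surely a supergradient of both $v$ and $v_i$ at $x_i^s$. For such $s$, the function
$$r\mapsto\mathbb E[v(x_i^r)-\bar p(x_i^s)\cdot x_i^r]$$
is maximal at $r=s$, and the same holds with $v_i$ in place of $v$.

The Lipschitz functions $s\mapsto\mathbb Ev(x_i^s)$ and $s\mapsto\mathbb Ev_i(x_i^s)$ therefore have the same derivative, $\mathbb E[\bar p(x_i^s)\cdot\dot x_i^s]$, almost everywhere. Both vanish at $0$, so they agree on $[0,1]$. Thus $\int v\,d\rho_i=\int v_i\,d\rho_i$, which proves (10).

(iv) *Learning consumers follow $\nu'$.* Let the TSO adopt the forecast of $\nu'$ and draw its messages so that the pairs $(\mu_t,m_t)$ are i.i.d. with law $\nu'$. Given the past and the consumers' own randomization, $y_{it}$ is a function of $m_{it}$. So (1) yields $\mathbb E[G(m_t,\mu_t)\cdot(y_t-m_t)]\le0$.

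By strong monotonicity, and then by optimality of $y_t$ at the predicted prices,
$$\sigma\,\mathbb E|y_t-m_t|^2\le\mathbb E[G(y_t,\mu_t)\cdot(m_t-y_t)]\le\mathbb E[(\pi_t-p_t)\cdot(m_t-y_t)].$$
By (8), the sum over $t$ is $O(T^{1-a})$. The law of large numbers and uniform continuity now show that $\rho_{iT}\to\rho_i$ weakly in probability, and that the expected average cost tends to $\mathbb E_{\nu'}f$.

For fixed $M$, the functional $\Phi_{i,M}$ is bounded and weakly continuous, because its integrands are uniformly bounded and uniformly Lipschitz. Also $\Phi_{i,M_T}\ge\Phi_{i,M}$ for large $T$. Letting $T\to\infty$ and then $M\to\infty$, we see from (10) that this strategy satisfies
$$\liminf\Pi/T\ge w(\nu')-u(\bar y).$$

Every sequence of $o(T)$-optimal strategies does at least as well in the limit. By (9), it satisfies $\liminf W/T\ge w(\nu')$. Let $\gamma\to0$ and take the supremum over $\nu$. The last assertion of the theorem follows from (5), which does not use obedience. □

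### A.2 Calibrated rules exist

We recall the argument of Kakade and Foster [12], dropping the index $i$. Take a continuous partition of unity $\psi_1,\dots,\psi_N$ on $\mathcal Y^2$, with supports of diameter at most $\eta$ and $N=O(\eta^{-2D})$. Let $Z_k$ be the running sum of $\psi_k(m_t,y_t)(\pi_t-p_t)$.

The demand $x(\pi)$ is continuous in the price. So, given the message $m$, (VI) provides a prediction $\pi$ such that
$$\sum_k\psi_k(m,x(\pi))\,Z_k\cdot(\pi-p)\le0\qquad\text{for all }p\in[0,L]^D .$$
Then $\sum_k|Z_k|^2$ grows by at most $DL^2$ each day. The sum in (8) is at most
$$\eta TL\sqrt D+\sum_k|Z_k|\le L\sqrt D\,\big(\eta T+\sqrt{NT}\big).$$
Taking $\eta=T^{-1/(2D+2)}$ gives (8) with $a=1/(2D+2)$. □
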